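\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Small Payoff Shocks and Learning on Networks\\ with Divergent Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players with private, possibly opposed, preferences choose between two actions after seeing the actions and payoff shocks of an independently drawn set of predecessors. There are finitely many states and types. The types have strict preferences, disagree in every state, and have generic shares. We show that under arbitrarily small but rich shocks, learning is complete if and only if the number of observed predecessors diverges. This holds for almost all private signals in the sense of category, including every signal with a Gaussian component. With two states, a price shock with infinitely many values is rich, and no finite number of values is enough in general. With more states, we take state-contingent shocks whose support has an interior point.
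\end{abstract}

\section{Introduction}

A busy restaurant is hard to interpret when some diners look for spicy food and others avoid it. The customers may belong to the first group and have heard that the food is hot, or to the second group and have heard that it is mild. A passer-by sees only some of the earlier customers, and she does not know what those customers saw. She does see that the price moves a little from day to day. This article asks whether such small movements allow a society to learn.

Since \citet{Banerjee1992} and \citet{BHW1992}, two arguments have supplied most of the positive results on observational learning. The first applies when everyone sees the whole history. The public belief is then a martingale, and one only has to examine its possible limits. In this way \citet{SS2000} discover confounded learning: when preferences diverge, beliefs can settle where each action is equally likely in both states, even if private signals are unbounded. \citet{Wang2021} argues that these limits are fragile. In his model, with two states and two types, an occasional public shock to the payoff of one action removes them for almost all signals and almost all shock sizes.

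The second argument applies when each player sees only part of the history. She can copy a predecessor and then improve on the copy with her own signal. This improvement principle goes back to \citet{BF2004}. \citet{ADLO2011} use it to characterize the networks on which learning occurs with two states and unbounded signals, and \citet{KLLR2024} extend it to many states. These papers assume common preferences.

Neither argument applies when preferences diverge and the network is arbitrary. There is no public belief, and copying a predecessor with opposite tastes is harmful. We show that payoff shocks lead to an exact answer in this case. Our model has two actions, finitely many states, and neighborhoods that are drawn independently across players.

The main result, Theorem \ref{main}, concerns finitely many types with generic shares. The shock may be arbitrarily small, but it must be rich. With two states it can be a price shock with infinitely many possible values. With any number of states it can be a state-contingent shock whose support has an interior point. Then, for almost all signals in the sense of category, the probability of a mistake tends to zero on \emph{every} network whose neighborhood sizes diverge. The exceptional set of signals does not depend on the network or the prior, and it contains no signal with an independent Gaussian component, however weak. If the types disagree in every state, diverging neighborhood sizes are also necessary. So the number of observations decides whether society learns, and the shape of the network plays no further role.

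Two further results accompany this one. Theorem \ref{logit} treats bounded tastes with added logistic noise, when the mean taste differs across states. There a price shock with infinitely many values gives the same characterization for any finite number of states and every signal with a density. Theorem \ref{sharp} shows that the condition on type shares in Theorem \ref{main} is necessary. It also shows that a small price shock with finitely many values, such as Wang's, is not enough: for some prior and an open set of signals, confounded learning returns on a suitably chosen network.

To see why networks need richer shocks, consider what a large sample of predecessors reveals. Let type $j$ have share $p_j$, and let the vector $w_j$ list its gains from action $b$ in the various states. If the predecessors' posterior beliefs $q$ have distribution $\rho$, the fraction choosing $b$ under shock $c$ is
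\begin{equation}\label{demand}
\sum_j p_j\,\rho\{q:\ip{w_j+c}{q}>0\}.
\end{equation}
With two states and a public history, $\rho$ is determined by the state and one number, the public belief. A second shock value then gives more equations than unknowns. On a network the unknown is a whole distribution. Moreover, small shocks probe it only near the types' cutoffs, and the responses of different types can cancel. We overcome both difficulties by continuing \eqref{demand} to complex values of $c$. Each type's term branches at the shocks that would make it indifferent in some state, and circling these points isolates the term. It follows that an observer can estimate the average of her predecessors' \emph{forecasts}. Unlike their actions, this average is worth copying whatever her own tastes are.

The closest work on networks is \citet{LS2016}. In their two-state model, all types agree on the right action in each state but weigh the two errors differently. They find that such diversity can block learning on sparse networks, and they obtain learning on dense networks that contain clusters of players who observe all earlier members. We allow opposed rankings and many states, and we need no clusters. \citet{GPR2006} obtain learning from large private taste shocks, but with a public history.

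Several of our tools have precedents. \citet{Zhao2026} studies garbled records under common preferences, and restores the improvement principle by correcting and averaging observations. His Example 5 measures the improvement by squared forecast error. Our Proposition \ref{average} is an argument of this kind. The new task here is to prove that a suitable correction exists when the distortion comes from opposed preferences. Passing from analytic signals to a statement about category is the method of \citet{Wang2021}. Reading a latent mean off a demand curve is familiar from \citet{Lewbel2000}, and identification of mixed logit models from local variation is familiar from \citet{FKRB2012}.

Section 2 presents the model and Section 3 solves it. Section 4 classifies populations and shocks. Section 5 states the results, and Section 6 proves them.

\section{Model with Payoff Shocks on a Network}

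Nature draws a state $\theta$ from a finite set $\Omega$ with $d\geq2$ elements, according to a prior with full support. In period $t\geq1$, player $t$ chooses $\alpha_t\in\{a,b\}$. Action $a$ pays zero, and action $b$ pays
\[
w_t(\theta)+c_t(\theta).
\]
The vector $w_t\in\R^\Omega$ is her private \emph{type}. Types are i.i.d., and we call their law the \emph{population}. The vector $c_t\in\R^\Omega$ is her \emph{payoff shock}. Shocks are i.i.d.\ with a law $Q$ whose support $C$ is compact. A \emph{price shock} has the same value in all states, and we identify it with a real number.

Table \ref{twotype} gives the leading example, which we call the \emph{match--mismatch population}. It is the one studied by \citet{Wang2021}, whose price shock takes two values.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
 & state $A$ & state $B$ & share\\ \hline
match & $-u+c$ & $1+c$ & $p$\\
mismatch & $v+c$ & $-1+c$ & $1-p$
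\end{tabular}
\caption{Gain from $b$ over $a$ under price shock $c$, where $u,v>0$ and $0<p<1$}
\label{twotype}
\end{table}

Each player receives a private signal $S_t$. Signals are i.i.d.\ given $\theta$, and no signal rules out a state. Let $\Delta$ be the closed simplex of beliefs on $\Omega$. We represent a signal by the posterior it induces from a flat prior, so $S_t$ lies in the interior of $\Delta$. We assume that this posterior has a Lebesgue density. The set of signals is then
\[
\F=\Big\{f\in L_1(\Delta):\ f\geq0,\ \int_\Delta s_\omega f(s)\,ds=\frac1d\ \text{ for all }\omega\Big\},
\]
and the density of $S_t$ in state $\omega$ is $f^\omega(s)=d\,s_\omega f(s)$.

A \emph{network} is a sequence of independent random sets $N_t\subset\{1,\dots,t-1\}$, called neighborhoods. Deterministic networks are a special case. Player $t$ observes $S_t$, $w_t$, $c_t$ and the \emph{record}
\[
h_t=\big(N_t,(\alpha_i,c_i)_{i\in N_t}\big).
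\]
Thus a shock is visible to whoever sees the action taken under it. She does not see other players' types, signals or realized neighborhoods. Types, shocks and neighborhoods are independent of each other and of the state and signals. All the distributions are commonly known.

\begin{definition}
A network has \emph{growing neighborhoods} if $\Pr(|N_t|\leq K)\to0$ for every $K$. A player makes a \emph{mistake} if the other action would have paid her strictly more in the true state. Learning is \emph{complete} if the probability that player $t$ makes a mistake tends to zero.
\end{definition}

\section{Solution of the Network Model}

For $\mu\in\Delta$ and a strictly positive vector $x$, let $\mu\circ x$ be the belief proportional to $(\mu_\omega x_\omega)_{\omega\in\Omega}$. Player $t$ has social belief $\mu_t=\Pr(\theta=\cdot\mid h_t)$ and posterior $q_t=\mu_t\circ S_t$. She chooses $b$ iff
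\[
\ip{w_t+c_t}{q_t}>0.
\]
Ties have probability zero under the assumptions of each of our theorems. Let $\mathcal X=\Delta\times\Omega$. For $(\mu,\omega)\in\mathcal X$, the probability of action $b$ at social belief $\mu$, state $\omega$ and shock $c$ is
\[
\psi(\mu,\omega,c)=\Pr\big(\ip{w+c}{\mu\circ S}>0\mid\theta=\omega\big).
\]

For $m\in\R^\Omega$, the number $\ip{m}{q_t}$ is player $t$'s forecast of $m(\theta)$. The next definition asks that her action and her shock give a nearly unbiased estimate of this forecast. It involves neither the network nor the prior.

\begin{definition}
A vector $m\in\R^\Omega$ is \emph{readable} if for every $\varepsilon>0$ there are a constant $\beta_0$ and a bounded measurable $\beta:C\to\R$ such that
\begin{equation}\label{readable}
\sup_{(\mu,\omega)\in\mathcal X}\Big|\beta_0+\int\beta(c)\psi(\mu,\omega,c)\,Q(dc)-E\big[\ip{m}{\mu\circ S}\mid\theta=\omega\big]\Big|<\varepsilon .
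\end{equation}
\end{definition}

The following two propositions give a sufficient condition and a necessary condition for learning. The \emph{overlap} of two probability measures is the total mass of their minimum, that is, one minus their total variation distance.

\begin{proposition}\label{average}
If $m$ is readable and the network has growing neighborhoods, then $q_t(\{\omega:m(\omega)\neq m(\theta)\})\to0$ in probability.
\end{proposition}

\begin{proposition}\label{necessary}
Suppose there are states $\omega,\omega'$ such that $w(\omega)+c(\omega)$ and $w(\omega')+c(\omega')$ have strictly opposite signs with positive probability. Let $o_t$ be the overlap of the laws of $h_t$ in these two states.
\begin{enumerate}
\item[(i)] If learning is complete, then $o_t\to0$.
\item[(ii)] If learning is complete and $\eta\leq\psi\leq1-\eta$ on $\mathcal X\times C$ for some $\eta>0$, then the network has growing neighborhoods.
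\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{average}]
Define the forecast errors before and after the private signal,
\[
M_t=E\big[(\ip{m}{\mu_t}-m(\theta))^2\big],\qquad L_t=E\big[(\ip{m}{q_t}-m(\theta))^2\big],
\]
and let $L=\limsup_tL_t$. We first show that
\begin{equation}\label{noloss}
\limsup_tM_t\leq L.
\end{equation}
Fix $\varepsilon>0$, take $\beta_0,\beta$ from \eqref{readable}, and put $R_i=\beta_0+\beta(c_i)\mathbf 1\{\alpha_i=b\}$. Let $\mathcal G_i$ be generated by $\theta$, all neighborhoods, and $(S_k,w_k,c_k)_{k\leq i}$. The belief $\mu_i$ is $\mathcal G_{i-1}$-measurable, and the law of $(S_i,w_i,c_i)$ given $\mathcal G_{i-1}$ is its law given $\theta$. So \eqref{readable} gives
\[
R_i=\ip{m}{q_i}+e_i+\xi_i,
\]
where $|e_i|\leq\varepsilon$ and the $\xi_i$ are martingale differences bounded by a constant $K_\varepsilon$. In particular the $\xi_i$ are orthogonal, however the neighbors observe each other. For a fixed nonempty set $N$, the triangle inequality in $L_2$ yields
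\begin{equation}\label{avgbound}
\Big\|\frac1{|N|}\sum_{i\in N}R_i-m(\theta)\Big\|_2\leq\frac1{|N|}\sum_{i\in N}\sqrt{L_i}+\varepsilon+\frac{K_\varepsilon}{\sqrt{|N|}}.
\end{equation}
Only finitely many $i$ have $\sqrt{L_i}>\sqrt L+\varepsilon$. Hence the right side is at most $\sqrt L+3\varepsilon$ for every $N$ with sufficiently many elements.

The average of $R_i$ over $N_t$ is a function of $h_t$, and $\ip{m}{\mu_t}$ is the best predictor of $m(\theta)$ given $h_t$. Also, $N_t$ is independent of $(\theta,R_1,\dots,R_{t-1})$. So the right side of \eqref{avgbound} bounds the root mean squared error of $\ip{m}{\mu_t}$ conditional on $N_t=N$. Errors are bounded and neighborhoods grow, so $\limsup_t M_t\leq(\sqrt L+3\varepsilon)^2$. This proves \eqref{noloss}.

Next we measure the gain from the private signal. Let $V(\mu)$ be the variance of $m$ under $\mu$, and let
\[
\Gamma(\mu)=\sum_\omega\mu_\omega E\big[(\ip{m}{\mu\circ S}-\ip{m}{\mu})^2\mid\theta=\omega\big].
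\]
Then $M_t=EV(\mu_t)$ and $M_t-L_t=E\Gamma(\mu_t)$. If $\Gamma(\mu)=0$, the linear form $s\mapsto\sum_\omega\mu_\omega(m(\omega)-\ip{m}{\mu})s_\omega$ vanishes on a subset of $\Delta$ of positive Lebesgue measure. Its coefficients are then zero, so $V(\mu)=0$. Both functions are continuous on the compact set $\Delta$. Hence for each $\delta>0$ there is $K'_\delta$ with $V\leq\delta+K'_\delta\Gamma$.

Take a subsequence along which $L_t\to L$. By \eqref{noloss}, $E\Gamma(\mu_t)\to0$ along it. Therefore $M_t\to0$ along it, and $L=0$. Finally, if $m$ is not constant and $\gamma$ is the smallest gap between its distinct values, then
\[
E\,q_t(\{m\neq m(\theta)\})=E\sum_{m(\omega)\neq m(\omega')}q_t(\omega)q_t(\omega')\leq\frac{2L_t}{\gamma^2}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{necessary}]
(i) Fix $(w_t,c_t)$ for which the signs are opposite. The action is then a test between $\omega$ and $\omega'$ based on $(h_t,S_t)$. Its two error probabilities add up to at least the overlap of the two laws of $(h_t,S_t)$. This overlap is at least $o_t\int\min\{f^\omega,f^{\omega'}\}$, and the integral is positive. So the probability of a mistake is at least a positive constant times $o_t$.

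(ii) Conditional on the state, all shocks, all neighborhoods and all earlier actions, each action has probability at least $\eta$. So if $|N_t|\leq K$, each profile of the neighbors' actions has probability at least $\eta^K$, given $N_t$, their shocks and the state. Hence $o_t\geq\eta^K\Pr(|N_t|\leq K)$, and (i) applies.
\end{proof}

\section{Different Types of Populations and Shocks}

A \emph{finite population} has distinct types $w_1,\dots,w_J$ with shares $p_1,\dots,p_J>0$. We require that no $w_j(\omega)$ is zero. To avoid a trivial model, we also require that some type prefers different actions in different states. If everyone knew that the state is $\omega$, the share choosing $b$ without a shock would be
\[
D(\omega)=\sum_jp_j\mathbf 1\{w_j(\omega)>0\}.
\]

\begin{definition}
A finite population is \emph{separating} if $D(\omega)=D(\omega')$ only when each type prefers the same action in $\omega$ as in $\omega'$. It is \emph{divided} if $0<D(\omega)<1$ for all $\omega$.
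\end{definition}

Given the types, the population is separating for all shares outside finitely many hyperplanes. The match--mismatch population is always divided. It is separating iff $p\neq\frac12$.

We turn to shocks. Let $r=\min_{j,\omega}|w_j(\omega)|$.

\begin{definition}
The shock is \emph{small} if $C\subset(-r,r)^\Omega$. It is \emph{rich} if one of the following holds:
\begin{enumerate}
\item[(R1)] there are two states, the shock is a price shock, and $C$ is infinite;
\item[(R2)] $C$ has an interior point in $\R^\Omega$.
\end{enumerate}
\end{definition}

A small shock never changes the choice of a player who knows the state. Richness puts no lower bound on the size of the shock.

Our last class of populations allows a continuum of types.

\begin{definition}
A population is \emph{logistic} if $w(\omega)=w^\circ(\omega)+\sigma_0\lambda$, where $w^\circ$ is a bounded random vector with any law, $\lambda$ is an independent standard logistic variable, and $\sigma_0>0$.
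\end{definition}

\section{Complete Learning on Networks}

We first explain the two terms about signals that the main theorem uses. The set $\F$ is closed in $L_1(\Delta)$, so it is a complete metric space. A statement holds for \emph{almost all signals} if it holds outside a first category subset of $\F$. This is the notion used by \citet{Wang2021}, with the $L_1$ norm in place of his uniform norm.

A signal has a \emph{Gaussian component} if it summarizes a pair $(S',Z)$ that is independent given the state, where
\[
Z\sim\mathcal N(\sigma^2\mathbf e_\theta,\sigma^2I_d)\quad\text{for some }\sigma>0.
\]
Here $\mathbf e_\theta$ is the unit vector of state $\theta$. The signal $S'$ is arbitrary except that it rules out no state; it may be discrete or uninformative. The likelihood of $Z$ in state $\omega$ is proportional to $e^{Z_\omega}$, so $S=S'\circ e^Z$. This signal has an almost everywhere positive density on $\Delta$. As $\sigma\to0$, the component $Z$ becomes uninformative. With two states, $Z$ is equivalent to the usual normal signal.

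\begin{theorem}\label{main}
Let the population be finite and separating, and let the shock be small and rich. For almost all signals, including every signal with a Gaussian component, the following hold for every prior and every network.
\begin{enumerate}
\item[(i)] If the network has growing neighborhoods, learning is complete.
\item[(ii)] If the population is divided and learning is complete, the network has growing neighborhoods.
\end{enumerate}
\end{theorem}

Some signals must be excluded. If private signals are bounded and the prior is close to a vertex of $\Delta$, all types ignore their signals forever. Logistic tastes remove this exception. They also make price shocks sufficient with more than two states.

\begin{theorem}\label{logit}
Let the population be logistic, and suppose that the numbers $Ew^\circ(\omega)$, $\omega\in\Omega$, are distinct. Let the shock be a price shock with infinite support. For every signal in $\F$, every prior and every network, learning is complete iff the network has growing neighborhoods.
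\end{theorem}

The next theorem shows that neither separation nor richness can be dropped from Theorem \ref{main}.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(i)] Let the population be finite and not separating. For every small shock, every signal and every prior, there is a deterministic network with growing neighborhoods on which learning is not complete.
\item[(ii)] Take the match--mismatch population with $u\neq v$. There is $\bar c\in(0,r)$ with the following property. For every price shock with finite support in $[-\bar c,\bar c]$, there are a prior and a nonempty open set $\mathcal O\subset\F$ such that each signal in $\mathcal O$ admits a network with growing neighborhoods on which learning is not complete.
\end{enumerate}
\end{theorem}

The network in (ii) is random and depends on the signal. The failure is confounded learning in its strongest form: infinitely many players see longer and longer records that carry no information at all.

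A nonempty open set is not of first category. So Theorems \ref{main} and \ref{sharp} determine exactly which small price shocks are effective in the leading example.

\begin{corollary}
Take the match--mismatch population with $u\neq v$ and $p\neq\frac12$, and a price shock supported in $[-\bar c,\bar c]$. The following are equivalent:
\begin{enumerate}
\item[(i)] the shock has infinite support;
\item[(ii)] for almost all signals, learning is complete under every prior on every network with growing neighborhoods.
\end{enumerate}
\end{corollary}

\section{Proof of Main Results}

We first turn readability into a uniqueness question. A finite signed measure $\nu$ on $\mathcal X$ induces a signed measure of posteriors,
\begin{equation}\label{rho}
\rho(\cdot)=\int_{\mathcal X}\Pr(\mu\circ S\in\cdot\mid\theta=\omega)\,\nu(d\mu,d\omega).
\end{equation}
Call $\nu$ \emph{invisible} if $\nu(\mathcal X)=0$ and $\int\psi(\mu,\omega,c)\,d\nu=0$ for all $c\in C$.

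\begin{lemma}\label{dual}
Let $\psi$ be continuous on $\mathcal X\times C$. If $\int\ip{m}{q}\,\rho(dq)=0$ for every invisible $\nu$, then $m$ is readable.
\end{lemma}

\begin{proof}
The functions $\beta_0+\int\beta(c)\psi(\cdot,c)\,Q(dc)$ form a linear space of continuous functions on the compact set $\mathcal X$. The function $E[\ip{m}{\mu\circ S}\mid\theta=\omega]$ is also continuous. Suppose it lies outside the uniform closure of that space. By the Hahn--Banach and Riesz theorems, some finite signed measure $\nu$ annihilates the space but not this function. Then $\nu(\mathcal X)=0$, and $\int\psi(\cdot,c)\,d\nu=0$ for $Q$-almost every $c$. By continuity this holds on all of $C$. So $\nu$ is invisible and $\int\ip{m}{q}\,d\rho\neq0$, a contradiction.
\end{proof}

For a finite population and a small shock, $\psi$ is continuous. Indeed, type $j$ chooses $b$ iff $\sum_\omega(w_j(\omega)+c(\omega))\mu_\omega S_\omega>0$. This linear form in $S$ is not identically zero, so it vanishes with probability zero, and dominated convergence applies.

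\subsection{Signals with a Gaussian Component}

In this subsection the population is finite and separating, the shock is small, and the signal has a Gaussian component. Fix an invisible $\nu$. The measure $\rho$ in \eqref{rho} then satisfies $\rho(\Delta)=0$ and
\begin{equation}\label{zero}
\sum_jp_j\,\rho\{q:\ip{w_j+c}{q}>0\}=0\quad\text{for all }c\in C.
\end{equation}
For a nonempty $T\subset\Omega$, let $\rho_T$ be the restriction of $\rho$ to the beliefs whose support is exactly $T$. Call $T$ \emph{contested} if some $w_j$ takes both signs on $T$.

\begin{proposition}\label{two}
Under (R1), $\rho_T=0$ for every contested $T$.
\end{proposition}

\begin{proposition}\label{many}
Under (R2), $\rho_T=0$ for every contested $T$.
\end{proposition}

These two propositions imply that $D$ is readable. To see this, suppose the support of $q$ is not contested. Each type then acts as it would in any state of that support, and $D$ is constant there. So
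\[
\sum_jp_j\mathbf 1\{\ip{w_j+c}{q}>0\}=\ip{D}{q}.
\]
Since $\rho$ is carried by such beliefs, \eqref{zero} says that $\int\ip{D}{q}\,d\rho=0$. Lemma \ref{dual} applies.

Both proofs use the same analytic facts. Call an entire function of one or more complex variables \emph{tame} if it is bounded on $\{z:|\operatorname{Im}z|\leq R\}$ for every $R$. Translates of tame functions are tame. So are their derivatives, by Cauchy's estimate. Write
\[
\delta_\omega U(z)=U(z+2\pi i\,\mathbf e_\omega)-U(z).
\]
A tame function with period $2\pi i$ in $z_\omega$ is bounded in that variable when the others are held fixed. Liouville's theorem therefore gives
\begin{equation}\label{liouville}
U\text{ tame and }\delta_\omega U\equiv0\quad\Longrightarrow\quad\partial_\omega U\equiv0.
\end{equation}

For a sign vector $\tau\in\{-1,1\}^\Omega$ and $z\in\R^\Omega$, define
\[
\Psi_\tau(z)=\rho\Big\{q:\sum_\omega\tau_\omega e^{z_\omega}q_\omega>0\Big\}.
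\]
Define $\Psi^T_\tau$ in the same way from $\rho_T$. We claim that these functions extend to tame functions. Write $Z=\sigma^2\mathbf e_\omega+Z^0$ in state $\omega$. The law of $Z^0$ has a centered Gaussian density $\phi_\sigma$ that does not depend on the state. Let $\rho'$ be the signed measure that $\nu$ induces for $\mu\circ S'\circ e^{\sigma^2\mathbf e_\omega}$. Then
\[
\Psi_\tau(z)=\int_{\R^\Omega}\rho'\Big\{q:\sum_\omega\tau_\omega e^{x_\omega}q_\omega>0\Big\}\,\phi_\sigma(x-z)\,dx.
\]
The right side is entire in $z$, with modulus at most $\|\rho'\|\exp(|\operatorname{Im}z|^2/2\sigma^2)$. Multiplying a belief by $e^{Z^0}$ preserves its support, so the same argument covers $\Psi_\tau^T$.

\begin{proof}[Proof of Proposition \ref{two}]
Let $\Omega=\{A,B\}$ and use the coordinate $y=\log(q_B/q_A)\in[-\infty,+\infty]$. The only contested set is $\Omega$. Because of the Gaussian component, $\rho_\Omega$ has a continuous density $\varphi$ on $\R$. We must show that $\varphi=0$.

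A type that prefers the same action in both states contributes nothing to \eqref{zero}, since $\rho(\Delta)=0$. Any other type $j$ gains $g_j>0$ from $b$ in one state and loses $l_j>0$ in the other. Let $\iota_j=1$ if the gain occurs in state $B$, and $\iota_j=-1$ otherwise. This type chooses $b$ iff
\[
\iota_jy>\zeta_j(c)\equiv\log(l_j-c)-\log(g_j+c).
\]
Let $\Phi_{\pm1}(z)=\rho\{\pm y>z\}$. These functions are tame, since $\Phi_1(z)=\Psi_{(-1,1)}(z,0)$ and $\Phi_{-1}(z)=\Psi_{(1,-1)}(0,z)$. Equation \eqref{zero} reads
\begin{equation}\label{zerotwo}
\sum_jp_j\Phi_{\iota_j}(\zeta_j(c))=0.
\end{equation}
The left side is analytic on $(-r,r)$, and the infinite compact set $C$ has an accumulation point there. So \eqref{zerotwo} holds on all of $(-r,r)$.

Separation gives $\sum_j\iota_jp_j=D(B)-D(A)\neq0$. Hence there is a pair $(g,l)$ for which the shares $p_+$ and $p_-$ of the types with gain $g$, loss $l$ and $\iota=\pm1$ are different. One of these shares may be zero.

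The left side of \eqref{zerotwo} can be continued analytically along any path in $\mathbb C$ that avoids the positive points $l_j$ and the negative points $-g_j$, and it stays equal to zero. Continue it along a loop that winds once counterclockwise around $l$ and has winding number zero around the other points. This adds $2\pi i$ to $\zeta_j$ if $l_j=l$, and leaves $\zeta_j$ unchanged otherwise. Subtracting \eqref{zerotwo}, we get
\[
\sum_{j:\,l_j=l}p_j(\delta\Phi_{\iota_j})(\zeta_j(c))=0\quad\text{on }(-r,r),
\]
where $\delta$ is the difference operator in one variable. Repeat the operation with a clockwise loop around $-g$. The result is that
\[
\Phi=p_+\Phi_1+p_-\Phi_{-1}
\]
satisfies $\delta\delta\Phi=0$ on an interval, and hence everywhere.

Applying \eqref{liouville} twice gives $\Phi''=0$. Since $\Phi$ is bounded on $\R$, it is constant. Its derivative therefore gives
\[
p_+\varphi(z)+p_-\varphi(-z)=0\quad\text{for all }z\in\R.
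\]
Together with the same equation at $-z$, this gives $(p_+^2-p_-^2)\varphi(z)=0$. So $\varphi=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{many}]
Suppose the claim fails. Let $T$ be maximal under inclusion among contested sets with $\rho_T\neq0$, and let $w_j$ take both signs on $T$. Write $\tau^k$ for the sign vector of $w_k$, and put $\Psi=\Psi^T_{\tau^j}$. We regard $\Psi$ as a function of $(z_\omega)_{\omega\in T}$.

\emph{Step 1: isolating one type.} Let $z^k(c)$ be the vector with coordinates
\[
z^k_\omega(c)=\log\big(\tau^k_\omega(w_k(\omega)+c(\omega))\big).
\]
On an open box contained in $C$, equation \eqref{zero} reads $\sum_kp_k\Psi_{\tau^k}(z^k(c))=0$.

Pick $\omega\in T$ and fix the other coordinates of $c$. Continue this identity in $c(\omega)$ along a loop with winding number one around $-w_j(\omega)$ and zero around every different point $-w_k(\omega)$. This adds $2\pi i$ to $z^k_\omega$ exactly when $w_k(\omega)=w_j(\omega)$. Subtracting the original identity removes all other types and applies $\delta_\omega$ to those that remain. The new identity has the same form and holds on the same box. So we can repeat the operation for each $\omega\in T$. With $\delta_T=\prod_{\omega\in T}\delta_\omega$, we obtain
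\begin{equation}\label{isolated}
\sum_{k:\ w_k=w_j\text{ on }T}p_k(\delta_T\Psi_{\tau^k})(z^k(c))=0.
\end{equation}

Now $\Psi_\tau=\sum_{T'}\Psi_\tau^{T'}$, and $\Psi_\tau^{T'}$ depends only on the coordinates of $z$ and $\tau$ in $T'$. If $T'$ does not contain $T$, then $\delta_T\Psi^{T'}_\tau=0$. If $T'$ strictly contains $T$, then $T'$ is contested, and $\rho_{T'}=0$ by maximality. So each term of \eqref{isolated} equals $p_k(\delta_T\Psi)(z^j(c))$. Hence $\delta_T\Psi$ vanishes on an open subset of $\R^T$, and therefore everywhere.

\emph{Step 2: $\Psi$ is zero.} Applying \eqref{liouville} to one variable at a time gives $(\prod_{\omega\in T}\partial_\omega)\Psi=0$. Integrate this over the box with opposite corners $z,z'\in\R^T$:
\[
\sum_{I\subset T}(-1)^{|I|}\,\Psi(z'_I,z_{T\setminus I})=0.
\]
Take $z'_\omega=nk_\omega$ with distinct $k_\omega>0$, and let $n\to\infty$. For $I\neq\emptyset$, the coordinate in $I$ with the largest $k_\omega$ eventually determines the sign of the sum in the definition of $\Psi$. By dominated convergence, $\Psi(z'_I,z_{T\setminus I})$ tends to $\rho_T(\Delta)$ or to $0$, according to the sign of $\tau^j$ at that coordinate. These limits do not depend on $z$, so $\Psi$ is constant. Sending $z_\omega\to+\infty$ at a coordinate with $\tau^j_\omega=-1$ shows that the constant is zero.

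\emph{Step 3: $\rho_T$ is zero.} Split a belief with support $T$ as $q=(q_+,q_-)$, according to the sign of $w_j$. Both parts are present. By Step 2,
\[
\rho_T\{q:\ip{x}{q_+}>\ip{y}{q_-}\}=0
\]
for all strictly positive vectors $x$ and $y$. By rescaling $y$, the image of $\rho_T$ under the ratio $\ip{x}{q_+}/\ip{y}{q_-}$ is the zero measure on $(0,\infty)$. In particular,
\[
\int\exp\Big(-\frac{\ip{x}{q_+}}{\ip{y}{q_-}}\Big)\,d\rho_T=0.
\]
A finite signed measure on an orthant is determined by its Laplace transform. So for each $y$, the image of $\rho_T$ under $q\mapsto\chi=q_+/\ip{y}{q_-}$ is zero. Let $|\cdot|_1$ denote the sum of coordinates. Integrating the bounded function $\exp(-(\ip{x}{\chi}+1)/|\chi|_1)$ against this image gives
\[
\int\exp\Big(-\frac{\ip{x}{q_+}+\ip{y}{q_-}}{|q_+|_1}\Big)\,d\rho_T=0\quad\text{for all strictly positive }x,y.
\]
By the same uniqueness theorem, the image of $\rho_T$ under $q\mapsto q/|q_+|_1$ is zero. This map has a continuous inverse on its range. So $\rho_T=0$, a contradiction.
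\end{proof}

\subsection{Almost All Signals}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\F^*$ be the set of signals under which $D$ is readable and every nonempty open subset of $\Delta$ has positive probability. By the previous subsection, $\F^*$ contains every signal with a Gaussian component.

We show that $\F^*$ is a countable intersection of open sets. Replacing $f$ by $\tilde f$ changes $\psi$ and $E[\ip{D}{\mu\circ S}\mid\theta=\omega]$ by at most $d\,\|f-\tilde f\|_1$, uniformly in their arguments. So for each $n$, the signals for which some $(\beta_0,\beta)$ satisfies \eqref{readable} with $m=D$ and $\varepsilon=1/n$ form an open set. Giving positive probability to one member of a countable base of $\Delta$ is also an open condition.

Next, $\F^*$ is dense. Given $f\in\F$, add a Gaussian component with parameter $\sigma$. In the coordinates $\log(s_\omega/s_{\omega_0})$, for a fixed state $\omega_0$, this convolves each conditional density with a Gaussian whose mean and covariance vanish as $\sigma\to0$. So the new signal converges to $f$ in $L_1$. Hence the complement of $\F^*$ is of first category. Fix $f\in\F^*$.

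(i) By Proposition \ref{average}, $q_t$ concentrates on the states $\omega$ with $D(\omega)=D(\theta)$. By separation and smallness, $w_j(\omega)+c(\omega)$ has the same sign in all these states. Its modulus is bounded away from zero, because $C$ is a compact subset of $(-r,r)^\Omega$. So the probability of a mistake tends to zero.

(ii) Fix $(\mu,\omega,c)$ and a state $\omega'$ in the support of $\mu$. Signals near the vertex $\omega'$ have positive probability in state $\omega$. After such a signal, every type acts as it would in state $\omega'$. Since $0<D(\omega')<1$, we get $0<\psi(\mu,\omega,c)<1$. By continuity and compactness, $\psi$ is bounded away from $0$ and $1$. Proposition \ref{necessary}(ii) completes the proof.
\end{proof}

\subsection{Logistic Populations}

\begin{proof}[Proof of Theorem \ref{logit}]
Let $\Lambda(x)=1/(1+e^{-x/\sigma_0})$ and $m=Ew^\circ$. Then
\[
\psi(\mu,\omega,c)=E\big[\Lambda(\ip{w^\circ}{\mu\circ S}+c)\mid\theta=\omega\big].
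\]
This function is continuous and bounded away from $0$ and $1$. For any two distinct states, $w^\circ(\omega)\neq w^\circ(\omega')$ with positive probability, and $\lambda$ has full support. So Proposition \ref{necessary}(ii) shows that growing neighborhoods are necessary.

For sufficiency, let $\nu$ be invisible. Take the product of the law of $w^\circ$ with $\rho$, and let $\kappa$ be its image under $(w^\circ,q)\mapsto\ip{w^\circ}{q}$. The signed measure $\kappa$ has compact support and total mass zero. The function $c\mapsto\int\Lambda(x+c)\,\kappa(dx)$ is real-analytic on $\R$ and vanishes on $C$, so it vanishes everywhere. Since $\int_\R[\Lambda(x+c)-\Lambda(c)]\,dc=x$, Fubini's theorem gives
\[
\int\ip{m}{q}\,d\rho=\int x\,d\kappa=\int_\R\int[\Lambda(x+c)-\Lambda(c)]\,\kappa(dx)\,dc=0.
\]
By Lemma \ref{dual}, $m$ is readable. Its coordinates are distinct, so Proposition \ref{average} gives $q_t(\theta)\to1$ in probability.

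If $W$ bounds the coordinates of $w^\circ$, a mistake requires $|w_t(\theta)+c_t|\leq2W(1-q_t(\theta))$. The law of $w_t(\theta)+c_t$ is atomless and does not depend on $t$. So the probability of a mistake tends to zero.
\end{proof}

\subsection{Populations That Do Not Separate and Shocks with Finite Support}

\begin{proof}[Proof of Theorem \ref{sharp}(i)]
Take states $\omega,\omega'$ with $D(\omega)=D(\omega')$ in which some type prefers different actions. Start from the network in which everyone observes all predecessors. If learning is not complete there, we are done.

Otherwise choose successive disjoint blocks of players, the $k$th of size $k$, so late that in every state the $k$th block contains a mistake with probability at most $1/k$. After the $k$th block, insert a new player who observes exactly that block and whom nobody observes. The new network has growing neighborhoods, and the original players behave as before.

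If the block makes no mistake, the new player sees the shocks and the fully informed choices of $k$ players. The fully informed choices are independent of each other and of the shocks, and each is $b$ with probability $D(\theta)$. This law is the same in $\omega$ and $\omega'$. So the laws of her record have overlap at least $1-2/k$. By Proposition \ref{necessary}(i), learning is not complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(ii)]
The plan is to give certain players extra information of random quality. With $K$ shock values, confounding consists of $K$ equations, and we solve them by choosing the probabilities of the different qualities.

In terms of the log odds of $B$, the match type chooses $b$ above $z_1(c)=\log\frac{u-c}{1+c}$, and the mismatch type chooses $b$ below $z_2(c)=\log\frac{v+c}{1-c}$. Since $u\neq v$, we can choose $\bar c\in(0,r)$ so that the images of $[-\bar c,\bar c]$ under $z_1$ and $z_2$ are disjoint. Let $C=\{c_1,\dots,c_K\}$. Choose the prior log odds $\ell$ strictly between the two images, in such a way that the $2K$ numbers
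\[
x_k=z_1(c_k)-\ell,\qquad y_k=z_2(c_k)-\ell
\]
have distinct absolute values. This excludes only finitely many $\ell$. The $x_k$ have one sign and the $y_k$ have the other. Since $z_1$ decreases and $z_2$ increases, we can label the shocks so that $|x_k|$ and $|y_k|$ both increase with $k$.

For an experiment with log likelihood ratio $X$ of $B$ over $A$, put
\[
H_X(x)=\Pr(X>x\mid B)-\Pr(X>x\mid A),\qquad G_k(X)=pH_X(x_k)-(1-p)H_X(y_k).
\]
Suppose $X$ is atomless and is all the information a player has. Under shock $c_k$, her probability of choosing $b$ is then higher in state $B$ than in state $A$ by $G_k(X)$. We write $G=(G_1,\dots,G_K)$, and $G(f)$ when the experiment is the signal $f$. The map $f\mapsto G(f)$ is affine.

\emph{Step 1. For each $\gamma\in\R^K$ there is $f_\gamma\in\F$ such that $G(f_\gamma)$ is a positive multiple of $\gamma$, and $X$ exceeds all the $x_k$ and $y_k$ with positive probability.}

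Choose $t_1>\dots>t_K$ such that $t_K$ and all the gaps exceed $2\max_k|\gamma_k|$. Set
\[
H(x_k)=\frac{t_k+\gamma_k}{p},\qquad H(y_k)=\frac{t_k}{1-p}.
\]
These values are positive and decrease away from zero. Extend them to a continuous, piecewise linear, compactly supported function $H$ that is constant near $0$, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. The functions
\[
\frac{-H'(x)}{e^x-1}\qquad\text{and}\qquad\frac{-e^xH'(x)}{e^x-1}
\]
are nonnegative. Their difference is $-H'$, so they have the same integral $M\in(0,\infty)$. Divide them by $M$ and use them as the densities of $X$ in states $A$ and $B$. Their ratio is $e^x$, so they define a signal, and $H_X=H/M$. It has the required properties.

\emph{Step 2. The vectors $G$ of Gaussian experiments span $\R^K$.}

Let $X^\sigma$ be normal with variance $\sigma^2$, and with mean $-\sigma^2/2$ in state $A$ and $\sigma^2/2$ in state $B$. Then
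\[
H_{X^\sigma}(x)=\frac{2e^{-\sigma^2/8}}{\sqrt{2\pi}\,\sigma}\int_{|x|}^\infty e^{-\xi^2/2\sigma^2}\sinh(\xi/2)\,d\xi ,
\]
so $\sigma^2\log H_{X^\sigma}(x)\to-x^2/2$ as $\sigma\to0$. The $2K$ functions $\sigma\mapsto H_{X^\sigma}(x_k)$ and $\sigma\mapsto H_{X^\sigma}(y_k)$ vanish at distinct exponential rates, so they are linearly independent. Hence no nonzero vector is orthogonal to every $G(X^\sigma)$. Choose $\sigma_1,\dots,\sigma_K$ so that the $G(X^{\sigma_i})$ form a basis, and let $\gamma^*=-\sum_iG(X^{\sigma_i})$.

\emph{Step 3. The open set of signals.}

Consider a player whose social belief is the prior, and call her pair $(\alpha,c)$ a \emph{report}. Let $\hat f_\varepsilon\in\F$ be any signal with $|X|\leq\varepsilon$, and let
\[
f^{(\varepsilon)}=(1-\varepsilon-\varepsilon^2)\hat f_\varepsilon+\varepsilon f_0+\varepsilon^2f_{\gamma^*}.
\]
For small $\varepsilon$ we have $G(\hat f_\varepsilon)=G(f_0)=0$. So $G(f^{(\varepsilon)})=\varepsilon^2G(f_{\gamma^*})$, a positive multiple of $\gamma^*\neq0$. When $X$ exceeds all the cutoffs, the two types choose different actions. Because of the term $\varepsilon f_0$, each action therefore has probability at least a constant times $\varepsilon$, under each shock and in each state.

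It follows that the log likelihood ratio $Y$ of a report satisfies $|Y|=O(\varepsilon)$, and that $v_\varepsilon=E[Y^2\mid A]$ is positive. From $E[e^Y\mid A]=1$ and $E[Y\mid B]=E[Ye^Y\mid A]$, the means of $Y$ in states $A$ and $B$ are $\mp\frac12v_\varepsilon(1+O(\varepsilon))$. Its variance is $v_\varepsilon(1+O(\varepsilon))$ in both states.

Let $n_i=\lceil\sigma_i^2/v_\varepsilon\rceil$, and let $X_i$ be the log likelihood ratio of one private signal together with $n_i$ independent reports. As $\varepsilon\to0$, the contribution of the private signal tends to zero in probability. By the Lindeberg central limit theorem, $X_i$ converges in law to $X^{\sigma_i}$ in each state. So $G(X_i)\to G(X^{\sigma_i})$. For small $\varepsilon$, the signal $f=f^{(\varepsilon)}$ thus has the following property:
\begin{equation}\label{cone}
G(X_1),\dots,G(X_K)\text{ form a basis in which }-G(f)\text{ has positive coordinates.}
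\end{equation}

Fix such an $\varepsilon$ and the numbers $n_i$, and let the signal $f$ vary. The probabilities of the finitely many reports, and hence their likelihood ratios, are continuous in $f$ near $f^{(\varepsilon)}$. The distribution functions of the private signal are continuous, and they converge uniformly when $f$ converges in $L_1$. So $G(f)$ and the $G(X_i)$ are continuous in $f$. Hence \eqref{cone} holds on an open neighborhood $\mathcal O$ of $f^{(\varepsilon)}$.

\emph{Step 4. The network.}

Fix $f\in\mathcal O$. Let $n_0=0$, and let $X_0$ be the private signal alone. By \eqref{cone} there are probabilities $\pi_0,\dots,\pi_K$, adding up to one, with
\begin{equation}\label{balance}
\sum_{i=0}^K\pi_iG(X_i)=0.
\end{equation}
Divide the players into consecutive blocks. Each block has $\max_in_i$ \emph{reporters} followed by one \emph{leader}. A reporter observes exactly the leaders of earlier blocks. A leader observes those leaders and, with probability $\pi_i$, the first $n_i$ reporters of her own block.

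We show by induction that the leaders' actions and shocks have the same joint law in both states. Suppose this holds up to some block. The reporters of the next block then have social belief equal to the prior. Given the state, their reports are independent of each other and of the earlier leaders' actions and shocks. So if the new leader sees $n_i$ reporters, her posterior log odds are $\ell+X_i$. Condition on the earlier leaders' actions and shocks, and on her own shock $c_k$. Her probability of choosing $b$ then differs across states by $\sum_i\pi_iG_k(X_i)$, which is zero by \eqref{balance}. This completes the induction.

Every player in the $n$th block observes at least $n-1$ predecessors, so the network has growing neighborhoods. Yet every reporter's record has the same law in both states. By Proposition \ref{necessary}(i), learning is not complete.
\end{proof}

\section{Conclusion}

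When preferences are opposed, the popularity of an action need not say anything about the state. We have shown that the response of its popularity to small, rich shocks can reveal what earlier players believed. For separating and divided populations, and for almost all signals, this reduces learning on a network to one condition: the number of observed predecessors must diverge.

Three questions remain open here. We have treated only two actions. With finitely many types and three or more states, our proof needs state-contingent shocks, and we do not know whether price shocks suffice. Finally, the estimates in Lemma \ref{dual} come from a duality argument, so we obtain no rate of learning. Bounds on their size would show how many observations are needed to compensate for a smaller shock.

\end{document}
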